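# Privacy-preserving distributed adaptive estimation in closed loop: the exact critical moment

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed adaptive estimation; Differential privacy; Feedback regressors; Moment stability; Logarithmic capacity

## Abstract

Private distributed estimators for non-stationary regressors are motivated by feedback systems, but their error bounds do not show that a loop driven by the private estimates is stable. We study $n$ autoregressive plants with bounded disturbances, random initial conditions and a common unknown parameter in a compact set $\Theta$. Their linear controllers are tuned only from public messages. Each message of agent $i$ is $\varepsilon_i$-differentially private against changes of size $\delta$ in its output trajectory. We find the exact critical moment over all such schemes:

$$p^*=\frac{1}{\log\chi(\Theta)}\sum_{i=1}^n\left(\log\frac{e^{\varepsilon_i}-1}{\varepsilon_i}+\frac{\varepsilon_i}{e^{\varepsilon_i}-1}-1\right).$$

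Here $\chi(\Theta)$ is a Chebyshev constant, equal to the logarithmic capacity of $\Theta$ for first-order plants, and $p^*=\infty$ if $\chi(\Theta)\le1$. For $p<p^*$, a distributed algorithm bounds the $p$th output moment independently of $\delta$, provided that the parameter drifts slowly enough. For $p>p^*$, the optimal worst-case moment over constant parameters is $\delta^{p-p^*+o(1)}$ as $\delta\to\infty$. We also show that, for first-order plants, the recently proposed privacy-preserving normalized least mean squares algorithm makes every output moment of order above $4en\varepsilon^2/\delta^2$ diverge exponentially.

## 1. Introduction

### 1.1. Background

Chen, Gan, Xie and Lü [1] proposed a privacy-preserving normalized least mean squares (PP-NLMS) algorithm for tracking a parameter over a network. Each agent adds Laplace noise to its estimate, publishes the result and continues from the noisy value. Building on [2], they bound the estimation error without independence or stationarity of the regressors, and conclude that the algorithm applies to feedback systems.

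We ask what happens to the feedback system itself. Consider

$$y_{k,i}=x_{k,i}^\top\xi_k+u_{k,i}+d_{k,i},\qquad x_{k,i}=[y_{k-1,i},\dots,y_{k-m,i}]^\top,\tag{1}$$

$$u_{k,i}=-x_{k,i}^\top g_{k,i}+r_{k,i},\qquad k\ge0,\quad i=1,\dots,n.\tag{2}$$

The parameter $\xi_k$ lies in a known compact set $\Theta\subset\mathbb R^m$, and $d_{k,i}$ is a disturbance. Thus $y_{k,i}-u_{k,i}$ obeys the regression model of [1].

The gain $g_{k,i}$ and the reference $r_{k,i}$ are computed from public messages, as when local controllers are tuned by an untrusted service. The basic example takes $g_{k,i}$ to be the published estimate.

A private message can be misleading, and a run of misleading messages can make the output grow exponentially. Which moments of the output can any private scheme keep bounded?

### 1.2. Related works

Private filtering and linear quadratic control for known models are studied in [3,4]. Tan, Wang and Zhang [5] analyze private least squares with autoregressive regressors. Their privacy guarantee assumes a stable system, and they do not use the estimate to stabilize it. Chowdhury, Zhou and Shroff [6] compute gains from privatized statistics and apply them to the exact state, as in (2). They obtain regret bounds for stable, episodic systems with a trusted curator.

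Moment limits are known when state information passes through a constrained channel. Sahai and Mitter [7] characterize them by anytime capacity, and Kostina et al. [8] treat finite alphabets. In (2) the regressor reaches the controller exactly, and only the tuning is constrained. Power laws caused by random multiplicative coefficients go back to Kesten [9], and appear in non-private adaptive control in [10]. To our knowledge, the critical moment under private tuning has not been determined.

We use several known ideas:

- Each summand in $p^*$ is the logarithm of Specht's ratio [11], which also occurs in privacy composition [12].
- Our reference distribution is the privacy blanket of [13], and our votes use unary encoding [14].
- The pairing of a change of measure with list decoding comes from coding theory [15,16].
- Periodic control can stabilize finitely many plants simultaneously [17], and Chebyshev gain sequences are classical in iterative methods [18].

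### 1.3. Challenges and contributions

The regressors, messages and gains depend on one another, and high moments are governed by rare transcripts. A lower bound must cover every interactive scheme. A matching algorithm must limit the growth of the output even when the messages are useless.

Under Assumptions 1–3 below, we prove the following.

1. For $m=1$ and a constant parameter, PP-NLMS makes all output moments above $4en\varepsilon^2/\delta^2$ diverge, for every admissible step-size and graph (Theorem 2).
2. If $\chi(\Theta)>1$, every private scheme has a worst-case output tail of at least $R^{-p^*-o(1)}$ at all large scales $R\le\delta/2$ (Theorem 3).
3. Every tail exponent below $p^*$ is attained by a distributed algorithm, for any order $m$ and sufficiently slow drift (Theorem 4).

As in [1], privacy is imposed on each iteration, so the total privacy budget grows with time.

Section 2 formulates the problem and presents the algorithm. Section 3 treats privacy, Section 4 gives the definitions and assumptions, and Section 5 proves the stability results. Sections 6 and 7 contain a numerical example and concluding remarks.

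## 2. Problem formulation

### 2.1. Some preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Logarithms are natural. The agents communicate over a graph $\mathcal G$ with symmetric stochastic weight matrix $\mathcal A=[a_{li}]$.

For $v\in\mathbb R^m$, let $A(v)$ be the companion matrix with first row $v^\top$ and ones on the subdiagonal. Then $A(0)^m=0$. A *word* of length $t$ is a sequence of gains $\mathbf g=(g_0,\dots,g_{t-1})$, and its transition matrix is

$$\Phi_{\mathbf g}(\xi)=A(\xi-g_{t-1})\cdots A(\xi-g_0).$$

For $\varepsilon>0$, define

$$s(\varepsilon)=\max_{0\le q\le1}\{\log(1-q+qe^\varepsilon)-q\varepsilon\}=\log\frac{e^\varepsilon-1}{\varepsilon}+\frac{\varepsilon}{e^\varepsilon-1}-1.\tag{3}$$

The maximizer is $q(\varepsilon)=1/\varepsilon-1/(e^\varepsilon-1)\in(0,1)$. For small $\varepsilon$, $s(\varepsilon)=\varepsilon^2/8+O(\varepsilon^4)$.

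### 2.2. Tuners and the closed-loop equation

Let $h_{k,i}=(y_{t,i})_{-m\le t\le k}$ be the record of agent $i$. Let $Z_k$ contain all messages sent before step $k$, together with an optional public random seed. A *tuner* acts as follows at step $k$.

- It chooses $g_{k,i}$ and $r_{k,i}$ as measurable functions of $Z_k$.
- After observing $y_{k,i}$, each agent draws a message from a kernel $W_{k,i}(\cdot\mid Z_k,h_{k,i})$, using fresh independent randomness.

Messages take values in arbitrary standard Borel spaces. Equations (1) and (2) give

$$x_{k+1,i}=A(\xi_k-g_{k,i})x_{k,i}+(r_{k,i}+d_{k,i})[1,0,\dots,0]^\top.\tag{4}$$

Our lower bound allows every agent to see every message. Our algorithm communicates only between neighbors.

### 2.3. Algorithm design

Let $\mathcal C\subset\Theta$ be finite. An *$\varepsilon$-vote for $c\in\mathcal C$* consists of independent bits indexed by $\mathcal C$. With $q=q(\varepsilon)$, the bit at $c$ has mean $qe^\varepsilon/(1-q+qe^\varepsilon)$, and all other bits have mean $q$.

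A *rounded estimate* is obtained by regressing $y-u$ on $x$ by least squares and taking a nearest point of $\mathcal C$.

The algorithm uses a probing word $\mathbf g^\circ$ of length $w$, a second word $\mathbf g^*$, integers $L,t_1,T$, constants $V,\Gamma$, and budgets $\varepsilon_i'\in(0,\varepsilon_i)$. These are fixed in Section 5.3. The constant $D$ bounds the disturbances.

**Algorithm 1 (Distributed private list tuning).** Block $j$ consists of steps $jT,\dots,(j+1)T-1$. In this block, agent $i$ applies the following controls in order, with $r=0$ unless stated otherwise.

1. Apply $\mathbf g^\circ$, then one step with $g=0$ and $r=V$, then $\mathbf g^\circ$ again.
2. Hold each of $nL+1$ *candidates* as the gain for $t_1$ steps. The candidates are $\tilde c_{j,i}$ and the entries of the lists $\mathcal S_{j-3,1},\dots,\mathcal S_{j-3,n}$.
3. Apply $\mathbf g^*$ for the rest of the block.

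Meanwhile, it estimates and communicates as follows.

4. Compute a secret rounded estimate $c_{j,i}$. Use the first pass of $\mathbf g^\circ$ if $\|x_{jT,i}\|\ge\Gamma D$, and the second pass otherwise.
5. At every step, publish a fresh $\varepsilon_i'$-vote for $c_{j-1,i}$. At the end of the block, let $\mathcal S_{j-1,i}$ list the $L$ points with the largest bit totals. This list is relayed through the graph during the next block.
6. If $\delta<\infty$, also publish $(y_{k,i},x_{k,i})$ at every step, adding independent Laplace noise of scale $(m+1)\delta/(\varepsilon_i-\varepsilon_i')$ to each entry. Let $\tilde c_{j,i}$ be the rounded estimate from these noisy data for the first pass, with $u$ recomputed from (2).

Ties are broken by a fixed rule. Short lists are padded, and undefined estimates or list entries are set to a fixed point of $\mathcal C$.

The controller never has to decide which candidate is right. One accurate candidate makes the closed-loop matrix nearly nilpotent, and this outweighs the growth caused by the others.

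## 3. Privacy analysis

**Definition 1.** Fix $\varepsilon_1,\dots,\varepsilon_n>0$ and $\delta\in(0,\infty]$. A tuner is *private at radius $\delta$* if

$$W_{k,i}(E\mid Z,h)\le e^{\varepsilon_i}W_{k,i}(E\mid Z,h')$$

for all $k,i,Z$, all measurable $E$, and all records with $\|h-h'\|_\infty\le\delta$.

This is the adjacency and per-iteration guarantee of [1], except that the regressors now change with the outputs they contain. By composition, $K$ steps are $K\varepsilon_i$-private for agent $i$. The case $\delta=\infty$ is local differential privacy of each message.

**Theorem 1.** *Algorithm 1 is private at radius $\delta$.*

**Proof.** Relative to independent Bernoulli($q$) bits, an $\varepsilon$-vote $z$ for $c$ has density $e^{\varepsilon z(c)}/(1-q+qe^\varepsilon)$. Hence the vote in step 5 is $\varepsilon_i'$-private under any change of the record. The vector in step 6 has $\ell_1$-sensitivity $(m+1)\delta$, so its release costs $\varepsilon_i-\varepsilon_i'$. All lists, gains and references are functions of earlier messages. ∎

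The next two lemmas identify $s(\varepsilon)$ as the relevant measure of a private message. The first compares such a message with one that carries no information.

**Lemma 1.** *Let $\omega$ be a random element, and let $W_\omega$ be a kernel with $W_\omega\le e^\varepsilon W_{\omega'}$ for all $\omega,\omega'$. There is a probability measure $Q$ with the following property. For almost every $\omega$, the variable $U=\log(dW_\omega/dQ)$ lies $Q$-almost surely in an interval of length $\varepsilon$, and $-\mathbb E_QU\le s(\varepsilon)$.*

**Proof.** Fix $\omega_0$ and a jointly measurable density $f(z,\omega)=dW_\omega/dW_{\omega_0}$. Put $\underline f(z)=\operatorname{ess\,inf}_\omega f(z,\omega)$. By the hypothesis and Fubini's theorem, $\underline f\le f\le e^\varepsilon\underline f$ almost everywhere.

Let $c=\int\underline f\,dW_{\omega_0}>0$ and $dQ=c^{-1}\underline f\,dW_{\omega_0}$. Then $U\in[\log c,\log c+\varepsilon]$. Write $\mathbb E_QU=\log c+q\varepsilon$ with $q\in[0,1]$. Convexity gives

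$$1=\mathbb E_Qe^U\le c(1-q+qe^\varepsilon).$$

Therefore $-\mathbb E_QU\le\log(1-q+qe^\varepsilon)-q\varepsilon\le s(\varepsilon)$. ∎

This construction is measurable in any further parameter of the kernel, such as the past transcript. The second lemma nearly attains the exponent $s(\varepsilon)$, with a list size that does not depend on $|\mathcal C|$.

**Lemma 2.** *Let $\tau>0$ and $2L\tau^2\ge\varepsilon^2s(\varepsilon)$. After $T$ independent $\varepsilon$-votes for $c$, the probability that $c$ is not among the $L$ points with the largest totals is at most*

$$(e^{\tau T}+|\mathcal C|^L)e^{-s(\varepsilon)T}.$$

**Proof.** Put $q=q(\varepsilon)$ and $t=(q+\tau/\varepsilon)T$. A single vote satisfies $\mathbb Ee^{-\varepsilon z(c)}=(1-q+qe^\varepsilon)^{-1}$. By Markov's inequality, the total at $c$ is at most $t$ with probability at most

$$e^{\varepsilon t}(1-q+qe^\varepsilon)^{-T}=e^{(\tau-s(\varepsilon))T}.$$

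If this total exceeds $t$ and $c$ is not listed, then $L$ other totals exceed $t$. These totals are independent. Hoeffding's inequality [19] and a union bound give probability at most $|\mathcal C|^Le^{-2L\tau^2T/\varepsilon^2}$. ∎

## 4. Definitions and assumptions

### 4.1. Definitions

**Definition 2.** Let $M_t=\inf_{\mathbf g}\max_{\xi\in\Theta}\|\Phi_{\mathbf g}(\xi)\|$, where $\mathbf g$ ranges over words of length $t$. Concatenation gives $M_{t+t'}\le M_tM_{t'}$. The *Chebyshev constant* is

$$\chi=\chi(\Theta)=\lim_{t\to\infty}M_t^{1/t}=\inf_{t\ge1}M_t^{1/t}.$$

Thus $\chi$ is the best growth rate that gains chosen without data can guarantee. For $m=1$, $\Phi_{\mathbf g}$ is a monic polynomial and $\chi$ is the logarithmic capacity of $\Theta$ [20, Section 5.5]. An interval of length $\ell$ has $\chi=\ell/4$.

**Definition 3.** Let $\Lambda=\sum_i s(\varepsilon_i)$. Set $p^*=\Lambda/\log\chi$ if $\chi>1$, and $p^*=\infty$ otherwise. For fixed laws of the disturbances and initial regressors, and for $p>0$, let

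$$J_p(\delta)=\inf\ \sup_{\xi\in\Theta}\ \sup_{k,i}\ \mathbb E_\xi\|x_{k,i}\|^p.$$

The infimum is over tuners private at radius $\delta$. The subscript $\xi$ means that $\xi_k\equiv\xi$.

### 4.2. Assumptions

**Assumption 1.** The graph $\mathcal G$ is undirected and connected.

**Assumption 2.** For all $k$ and $i$, $|d_{k,i}|\le D$, $\xi_k\in\Theta$ and $\|\xi_{k+1}-\xi_k\|\le\gamma$. The disturbance–parameter process, the collection of initial regressors and the tuner's randomness are mutually independent.

**Assumption 3.** Each $x_{0,i}$ has a bounded density and satisfies $\|x_{0,i}\|\le D$.

**Remark 1.** The disturbances need not be stationary, centered, or independent across time and agents. Assumption 3 prevents a public reference from cancelling the state exactly. It gives a constant $b$ that bounds the density of $v^\top x_{0,i}$ for every $i$ and every unit vector $v$.

## 5. Stability analysis

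### 5.1. The PP-NLMS algorithm in closed loop

Let $m=1$, and use the published estimates of [1] as gains:

$$g_{k+1,i}=g_{k,i}+\mu\left\{\frac{x_{k,i}(y_{k,i}-u_{k,i}-x_{k,i}g_{k,i})}{1+x_{k,i}^2}-\nu\sum_la_{li}(g_{k,i}-g_{k,l})\right\}+\eta_{k+1,i}.\tag{5}$$

The $\eta_{k,i}$ are independent Laplace variables of scale $\sigma$, and $g_{0,i}-\eta_{0,i}$ is deterministic. As in [1], we take $\mu,\nu\in(0,1)$, $\mu(1+2\nu)\le1$ and $\sigma\ge\mu\delta/\varepsilon$, with $\delta<\infty$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, with $m=1$, a constant parameter and deterministic references. Under (5), for every $i$ and $p>0$,*

$$\liminf_{K\to\infty}\frac1K\log\mathbb E|x_{K,i}|^p\ge\frac p2-\frac{2en\varepsilon^2}{\delta^2}.$$

**Proof.** Write $\tilde\xi_{k,i}=g_{k,i}-\xi$ and $B=(1-\mu)I-\mu\nu(I-\mathcal A)$. Stacking the agents gives

$$\tilde\xi_{k+1}=B\tilde\xi_k+\mu v_k+\eta_{k+1},\qquad v_{k,i}=\frac{\tilde\xi_{k,i}+x_{k,i}d_{k,i}}{1+x_{k,i}^2}.$$

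Here $\|B\|\le1-\mu$ and $B\mathbf1=(1-\mu)\mathbf1$. Put $\theta=2\sqrt e$. Define a law $\mathbb Q$ by replacing $v_k$ in this recursion with $\theta\mathbf1$, while keeping (4).

Under $\mathbb Q$, the process $\tilde\xi$ is independent of the initial regressors and disturbances, and is bounded in $L_4$. Each $\tilde\xi_{k,i}$ is a constant tending to $\theta$ plus a linear combination of independent Laplace variables. Such a combination $\zeta$ has a symmetric log-concave density.

For $c>0$ and $0<t<1$, symmetry and unimodality give $\Pr(|c+\zeta|\le tc)\le t/(1+t)$. Integrating against $dt/t$ yields $\mathbb E\log|c+\zeta|\ge\log(c/2)$. Hence

$$\liminf_k\mathbb E_{\mathbb Q}\log|\tilde\xi_{k,i}|\ge\tfrac12,\tag{6}$$

and each of these expectations is finite.

Given $\tilde\xi$ and the disturbances, $x_{K,i}$ is affine in $x_{0,i}$, with slope of modulus $\prod_{k<K}|\tilde\xi_{k,i}|$. Since $\mathbb E\log|x_{0,i}+c|\ge-2b$ for every real $c$,

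$$\mathbb E_{\mathbb Q}\log|x_{K,i}|\ge K/2-o(K).\tag{7}$$

The stationary version of the modified recursion is a moving average of independent identically distributed variables, so it is ergodic. Its marginal density is positive everywhere, so the $\mathbb Q$-law of $\tilde\xi$ is absolutely continuous with respect to its law. The argument for (6) also applies to this stationary version. By the ergodic theorem, the slope above therefore tends to infinity almost surely.

Assumption 3 now gives $|x_{k,i}|\to\infty$ in $\mathbb Q$-probability for every $i$. Together with the $L_4$ bound, this gives $v_k\to0$ in $L_2(\mathbb Q)$.

Two Laplace laws of scale $\sigma$ whose centers differ by $t\sigma$, $t\ge0$, have relative entropy $t+e^{-t}-1\le t^2/2$. By the chain rule, the relative entropy of $\mathbb Q$ with respect to the true law up to step $K$ satisfies

$$\mathrm{KL}_K\le\frac{\mu^2}{2\sigma^2}\sum_{k<K}\mathbb E_{\mathbb Q}\|\theta\mathbf1-v_k\|^2\le\frac{2en\varepsilon^2}{\delta^2}K+o(K).$$

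Jensen's inequality gives $\log\mathbb E|x_{K,i}|^p\ge p\,\mathbb E_{\mathbb Q}\log|x_{K,i}|-\mathrm{KL}_K$. Combining this with (7) proves the claim. ∎

**Remark 2.** The divergence is not caused by a lack of excitation. For independent, identically distributed, nondegenerate disturbances, the conditional mean of $x_{k+1,i}^2/(1+x_{k+1,i}^2)$ given the past is at least

$$\inf_c\mathbb E\frac{(c+d_{k,i})^2}{1+(c+d_{k,i})^2}>0.$$

The cooperative excitation condition of [1] then holds. Theorem 2 does not contradict [1], whose bounds concern the estimation error.

### 5.2. A lower bound for all private tuners

We first reduce $\Theta$ to polynomially many points, using the classical Fekete point argument.

**Lemma 3.** *For each $K\ge1$ there is a set $\Theta_K\subset\Theta$ of at most $N_K=(K+1)^m$ points such that every word $\mathbf g$ of length $K$ satisfies $\max_{\Theta_K}\|\Phi_{\mathbf g}\|\ge\chi^K/N_K$.*

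**Proof.** The polynomials of degree at most $K$, restricted to $\Theta$, form a space of dimension $N\le N_K$. Choose $\xi^1,\dots,\xi^N\in\Theta$ to maximize the modulus of the evaluation determinant of a basis. By Cramer's rule, the associated Lagrange polynomials $l_j$ satisfy $|l_j|\le1$ on $\Theta$. Since $\Phi_{\mathbf g}=\sum_jl_j\Phi_{\mathbf g}(\xi^j)$ on $\Theta$,

$$\chi^K\le M_K\le\max_\Theta\|\Phi_{\mathbf g}\|\le N_K\max_j\|\Phi_{\mathbf g}(\xi^j)\|.\qquad∎$$

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let $\chi>1$. There are constants $C$ and $R_0$, independent of $\delta$, such that every tuner private at radius $\delta$ satisfies*

$$\sup_{\xi\in\Theta}\sup_{k,i}\Pr\nolimits_\xi(|y_{k,i}|>R)\ge R^{-p^*}\exp\left(-C\sqrt{\log R\,\log\log R}\right)$$

*for every finite $R$ with $R_0\le R\le\delta/2$.*

**Proof.** *Step 1: clipping.* Take $R_0\ge D$. Modify the tuner by clipping each entry of a record to $[-R,R]$ before passing it to $W_{k,i}$. Clipped records are within distance $\delta$ of one another, so the modified tuner is private at radius $\infty$.

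The two loops can be coupled to agree up to and including the first output outside $[-R,R]$. Hence the event

$$E'=\left\{\max_{0\le k<K}\max_i|y_{k,i}|>R\right\}$$

has the same probability in both. We work with the modified tuner.

*Step 2: a transcript without information.* Let $K$ be the least positive integer with $\chi^K/(4bN_K)>\sqrt mR$. Then

$$K\log\chi=\log R+O(\log\log R).\tag{8}$$

Draw $\xi$ uniformly from $\Theta_K$, independently of everything else. Let $\omega$ collect $\xi$, the initial regressors and the disturbances. Each record $h_{k,i}$ is a function of $\omega$ and $Z_k$.

For every value of $Z_k$, apply Lemma 1 to agent $i$'s kernel, using the prior law of $\omega$. This gives a kernel $Q_{k,i}(\cdot\mid Z_k)$. Let $\mathbb P$ be the actual law of $(\omega,Z_K)$, and let $\mathbb Q$ be its law when the messages are drawn from these new kernels. Under $\mathbb Q$, the transcript is independent of $\omega$.

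The variable $\Sigma=\log(d\mathbb Q/d\mathbb P)$ has one summand for each message. By Lemma 1, a summand from agent $i$ has conditional $\mathbb Q$-mean at most $s(\varepsilon_i)$ and conditional range at most $\varepsilon_i$. The martingale form of Hoeffding's inequality [19] gives

$$\mathbb Q(\Sigma>K\Lambda+t_K)\le\frac1{4N_K},\qquad t_K^2=\frac K2\log(4N_K)\sum_i\varepsilon_i^2.\tag{9}$$

*Step 3: growth under $\mathbb Q$.* Condition on the transcript. This fixes the word $\mathbf g$ and the references used by agent 1. By Lemma 3, $\|\Phi_{\mathbf g}(\xi)\|\ge\chi^K/N_K$ with conditional probability at least $1/N_K$.

Condition further on such a $\xi$ and on the disturbances. Then $x_{K,1}=\Phi_{\mathbf g}(\xi)x_{0,1}+c$ for a fixed vector $c$. Projecting on a leading left singular vector gives

$$\|x_{K,1}\|\ge\|\Phi_{\mathbf g}(\xi)\|\,|v^\top x_{0,1}+c'|$$

for a fixed unit vector $v$ and scalar $c'$. The last factor is at least $1/(4b)$ with probability at least $1/2$. In that case $\|x_{K,1}\|>\sqrt mR$, which implies $E'$. Thus $\mathbb Q(E')\ge1/(2N_K)$.

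*Step 4: return to the actual law.* By (9),

$$\mathbb P(E')\ge e^{-K\Lambda-t_K}\,\mathbb Q(E',\ \Sigma\le K\Lambda+t_K)\ge\frac{e^{-K\Lambda-t_K}}{4N_K}.$$

Some $\xi\in\Theta_K$ attains at least this probability. By a union bound, some single output exceeds $R$ in modulus with at least $1/(nK)$ times this probability. Substituting (8) completes the proof. ∎

### 5.3. Stability of Algorithm 1

A large regressor amplifies the drift of the parameter. The probing must therefore excite every direction in proportion to the size of the regressor. The next lemma achieves this with a fixed word.

**Lemma 4.** *There is a word $\mathbf g^\circ$ such that, for every $\alpha>0$, there are $\Gamma,\gamma_1>0$ with the following property. Let Assumption 2 hold with $\gamma\le\gamma_1$, and let $D'\ge D$. Apply $\mathbf g^\circ$ with zero references from a time $k$ at which $\|x_{k,i}\|\ge\Gamma D'$. If every output and regressor entry is known to within $D'$, the least-squares estimate from this pass is within $\alpha$ of $\xi_k$.*

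**Proof.** Let $\mathcal U$ be the open set of gains whose last coordinate exceeds that of every point of $\Theta$. Then $A(\xi-g)$ is invertible for $\xi\in\Theta$ and $g\in\mathcal U$.

For a word $\mathbf g$ of length $t$ with letters in $\mathcal U$, put $\bar x_0=x$ and $\bar x_{j+1}=A(\xi-g_j)\bar x_j$. Let $\mathcal N(\mathbf g)$ be the set of $(\xi,x)\in\mathbb R^{2m}$ for which $\bar x_0,\dots,\bar x_{t-1}$ do not span $\mathbb R^m$. This is an algebraic set, and extending the word cannot enlarge it.

Suppose it contains a pair with $\xi\in\Theta$ and $x\ne0$. Then $\bar x_t\ne0$. While the regressor is nonzero, an unrestricted gain can give the next output any value. Prescribe the next $2m$ outputs to be two repetitions of a one followed by $m-1$ zeros. The regressor stays nonzero, and the last $m$ regressors form the standard basis.

Their determinant is therefore a nonzero polynomial in the $2m$ added gains, so it is nonzero somewhere in $\mathcal U^{2m}$. Appending such gains and one more letter from $\mathcal U$ strictly decreases $\mathcal N(\mathbf g)$.

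By Hilbert's basis theorem, a strictly decreasing chain of algebraic sets is finite. We thus obtain a word $\mathbf g^\circ$, of some length $w$, whose regressors span for every $\xi\in\Theta$ and $x\ne0$. By compactness, the smallest singular value of $[\bar x_0,\dots,\bar x_{w-1}]$ is at least $c\|x\|$ for some $c>0$.

Now divide the observed data by $\|x_{k,i}\|$. By (4), the observed regressors differ from the nominal ones for $(\xi_k,x_{k,i})$ by $O(\gamma+1/\Gamma)$. Their regression residuals at $\xi_k$ have the same order. The implied constants depend only on $\Theta$ and $\mathbf g^\circ$.

For small $\gamma+1/\Gamma$, the observed regressor matrix has smallest singular value at least $c/2$. The least-squares error is then $O(\gamma+1/\Gamma)$, which proves the lemma. ∎

**Theorem 4.** *Let Assumptions 1–3 hold, and fix $0<p_0<p^*$ and $p\ge p_0$. There are design constants for Algorithm 1 and constants $C,\gamma_0>0$, all independent of $\delta$, such that for $\gamma\le\gamma_0$,*

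$$\sup_{k,i}\mathbb E\|x_{k,i}\|^{p_0}\le C\qquad(0<\delta\le\infty),\tag{10}$$

$$\sup_{k,i}\mathbb E\|x_{k,i}\|^p\le C(1+\delta)^{p-p_0}\qquad(0<\delta<\infty).\tag{11}$$

**Proof.** *Step 1: constants that do not depend on $T$.* Since $p_0<p^*$ and $s$ is continuous, we can choose $\bar\chi>\max\{1,\chi\}$, $\tau\in(0,1)$ and $\varepsilon_i'\in(0,\varepsilon_i)$ with

$$p_0(\log\bar\chi+\tau)+n\tau<\sum_is(\varepsilon_i').\tag{12}$$

Choose $L$ to satisfy the hypothesis of Lemma 2 for every $\varepsilon_i'$. Put

$$H=\max\left\{e,\max_{\xi,\xi'\in\Theta}\|A(\xi-\xi')\|\right\},\qquad\rho=\frac{\tau}{(nL+1)\log H}.$$

Choose $\beta\in(0,1)$ with $\bar\chi e^\tau\beta^\rho<1$. Since $A(0)^m=0$, there is $\alpha>0$ such that $\|A(v)^m\|\le\beta^m$ whenever $\|v\|\le4\alpha$.

Let $\mathcal C\subset\Theta$ be a finite $\alpha$-net, and take $\mathbf g^\circ,\Gamma,\gamma_1$ from Lemma 4. Rounding turns an error of at most $\alpha$ into one of at most $3\alpha$.

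If $\|x_{jT,i}\|<\Gamma D$, the regressor after the first pass is bounded by a constant. Choose $V$ so large that the second pass then starts with norm at least $\Gamma D$. For $\gamma\le\gamma_1$, every secret estimate $c_{j,i}$ is now within $3\alpha$ of the parameter at the start of the pass used.

*Step 2: one block with a constant parameter.* Set $t_1=m\lfloor\rho T/m\rfloor$. The word $\mathbf g^*$ has length

$$t_2=T-2w-1-(nL+1)t_1\ge(1-\tau)T-2w-1.$$

For large $T$, Definition 2 lets us choose it with $\max_\Theta\|\Phi_{\mathbf g^*}\|\le\bar\chi^{t_2}$.

The candidates contribute a factor of at most $H^{(nL+1)t_1}\le e^{\tau T}$. Thus the transition matrix of a block has norm at most $C_0(\bar\chi e^\tau)^T$, where $C_0$ accounts for the probing. If some candidate is within $4\alpha$ of the parameter, the bound improves to

$$C_0(\bar\chi e^\tau)^T\beta^{t_1},\tag{13}$$

which tends to zero as $T\to\infty$.

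Choose $\kappa\in(0,1)$ with $\kappa^{p_0}\le1/4$ and $(2\kappa)^p\le1/4$. Put

$$G=1+C_0(\bar\chi e^\tau)^T,\qquad\pi=\prod_i\left[(e^{\tau T}+|\mathcal C|^L)e^{-s(\varepsilon_i')T}\right].$$

By (12), $\pi G^{p_0}\to0$. Fix $T\ge n$ so large that $\pi G^{p_0}\le1/4$ and (13) is at most $\kappa/2$. By Assumption 1, one block suffices to relay every list to every agent.

*Step 3: drift and disturbances.* Only finitely many words can occur in a block, and this set of words does not depend on $\delta$. By uniform continuity, we can choose $\gamma_0\le\min\{\gamma_1,\alpha/(3T)\}$ so that freezing the parameter at $\xi_{jT}$ changes the transition matrix of block $j$ by at most $\kappa/2$.

Fix $i$ and write $X_j=\|x_{jT,i}\|$. Call block $j$ *good* if some candidate is within $4\alpha$ of $\xi_{jT}$. For a constant $C_1$,

$$X_{j+1}\le\begin{cases}\kappa X_j+C_1,&\text{if block }j\text{ is good},\\ GX_j+C_1,&\text{in all cases}.\end{cases}\tag{14}$$

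Within block $j$ we also have $\|x_{k,i}\|\le C_1(1+X_j)$. It therefore suffices to bound the moments of $X_j$.

*Step 4: proof of (10).* For $j\ge3$, let $F_j$ be the event that $c_{j-3,l}\notin\mathcal S_{j-3,l}$ for every agent $l$. Outside $F_j$, some candidate is within $3\alpha+3T\gamma\le4\alpha$ of $\xi_{jT}$, so the block is good.

Let $\mathcal F_j$ be generated by the initial regressors, the entire disturbance and parameter sequences, and the messages before block $j$. The votes that determine $F_j$ are sent in block $j-2$. Given $\mathcal F_{j-2}$, they are independent across agents and steps. Hence $F_j\in\mathcal F_{j-1}$, and Lemma 2 gives $\Pr(F_j\mid\mathcal F_{j-2})\le\pi$.

Set $\kappa_j=G$ on $F_j$ and $\kappa_j=\kappa$ otherwise. Then $\mathbb E(\kappa_j^{p_0}\mid\mathcal F_{j-2})\le1/2$, and successive conditioning gives

$$\mathbb E\prod_{j=j_1}^{j_2}\kappa_j^{p_0}\le2^{-(j_2-j_1+1)},\qquad 3\le j_1\le j_2.$$

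Iterate $X_{j+1}\le\kappa_jX_j+C_1$ from the bounded variable $X_3$. Minkowski's inequality, or subadditivity of $t^{p_0}$ when $p_0<1$, proves (10).

*Step 5: proof of (11).* The Laplace scales are proportional to $\delta$. We can therefore choose $a$, independent of $\delta$, so that some noise entry in the first pass of block $j$ exceeds $a\delta$ in modulus with probability at most $1/(4(2G)^p)$. Set $\kappa_j'=G$ on this event and $\kappa_j'=\kappa$ otherwise. Then $\kappa_j'$ is independent of $X_j$, and $\mathbb E(2\kappa_j')^p\le1/2$.

Let $\Delta=\Gamma(D+a\delta)$. If $X_j\ge\Delta$ and none of these noise entries exceeds $a\delta$, Lemma 4 puts $\tilde c_{j,i}$ within $3\alpha$ of $\xi_{jT}$. The block is then good. Splitting (14) according to whether $X_j<\Delta$ gives

$$\mathbb EX_{j+1}^p\le(2G)^p\Delta^{p-p_0}\mathbb EX_j^{p_0}+\tfrac12\mathbb EX_j^p+(2C_1)^p.$$

Together with (10), this proves (11). ∎

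The two bounds determine the critical moment.

**Corollary 1.** *Under Assumptions 1–3, for every $p>0$,*

$$\lim_{\delta\to\infty}\frac{\log J_p(\delta)}{\log\delta}=\max\{p-p^*,0\}.$$

*If $p<p^*$, then $J_p$ is bounded on $(0,\infty]$. If $p>p^*$, then $J_p(\infty)=\infty$.*

**Proof.** For $p<p^*$, apply Theorem 1 and (10) with $p_0=p$. For $p\ge p^*$, apply (11) and let $p_0\uparrow p^*$ to obtain the upper bound on the exponent.

The initial condition gives $J_p(\delta)\ge\mathbb E\|x_{0,1}\|^p>0$. For $p>p^*$, multiply the bound of Theorem 3 by $R^p$. Take $R=\delta/2$ if $\delta$ is finite, and let $R\to\infty$ if $\delta=\infty$. ∎

**Remark 3.** The agents contribute additively to $p^*$, and the topology of a connected graph does not affect it. By Markov's inequality and (10), the tail exponent in Theorem 3 is sharp. For finite $\delta$, (11) shows that any prescribed moment can be kept bounded, so the exponential divergence in Theorem 2 is avoidable. The power-law tail up to scale $\delta$ is unavoidable when $\chi>1$.

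## 6. Numerical example

Let $m=1$, let $\Theta$ be an interval of length $\ell$, and let $\varepsilon_i=\varepsilon$. By Corollary 1, a mean-square bound independent of $\delta$ is possible if

$$\ell<\ell^*=4\exp\{ns(\varepsilon)/2\},$$

and impossible if $\ell>\ell^*$. The table evaluates this formula at the privacy levels mentioned in [1].

| $\varepsilon$ | $s(\varepsilon)$ | $\ell^*$ for $n=1$ | $\ell^*$ for $n=50$ | Least $n$ for $\ell=8$ |
|---|---|---|---|---|
| $0.1$ | 0.00125 | 4.003 | 4.13 | 1110 |
| $\log2$ | 0.0597 | 4.12 | 17.8 | 24 |
| $\log3$ | 0.148 | 4.31 | 163 | 10 |

At $\varepsilon=0.1$, fifty agents enlarge the admissible interval by about three percent beyond the threshold $4$ for gains chosen without data. For the same $n$ and $\varepsilon$, Theorem 2 shows that PP-NLMS is mean-square unstable whenever $\delta>1.65$, even if it is initialized at the true parameter.

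## 7. Concluding remarks

We have determined the critical output moment for autoregressive plants whose linear controllers are tuned through per-iteration private messages. It is the ratio of the network's list-decoding exponent $\sum_is(\varepsilon_i)$ to the growth exponent $\log\chi(\Theta)$ of control without data.

The lower bound depends on the architecture (2), and does not cover controllers that adapt secretly from their own records. The upper bound requires bounded disturbances and sufficiently slow drift. Algorithm 1 establishes the threshold, but its block length and transients can be very large. We have not decided whether $J_{p^*}(\infty)$ is finite. It also remains open how closely a recursive algorithm of NLMS type can approach $p^*$.
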